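\documentclass{amsart}
\usepackage{amssymb, mathtools, amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{bigthm}{Theorem}
\renewcommand{\thebigthm}{\Alph{bigthm}}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Map}{Map}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Ext}{Ext}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Fp}{\mathbb{F}_p}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\BP}{\mathit{BP}}
\newcommand{\pbin}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}_p}

\title{A Cohen--Lenstra Law for Random Homotopy Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

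\begin{document}

\begin{abstract}
We study CW complexes whose cells are attached along random elements of homotopy groups, working at a fixed prime $p$. For Haar-random attaching maps, we give a closed formula for the probability of every Postnikov stage with finite homotopy groups. For simply connected complexes whose cell numbers tend to infinity and force no rational homology, attaching maps formed from independent coin flips give asymptotically the same law. With $n$ cells in each dimension from $2$ on, each fixed Postnikov stage converges in law as $n\to\infty$. In the relevant range the limit has no odd homotopy and no odd integral homology, and an even stage of this kind has probability inversely proportional to the order of its group of self-equivalences. For spectra, the same limit is obtained from the cofiber of a random matrix of Brown--Peterson operations.
\end{abstract}
\maketitle

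\section{Introduction}

The random graphs of Erd\H{o}s and R\'enyi~\cite{ER} have been followed by models of random simplicial complexes~\cite{LM}, random $3$-manifolds~\cite{DT}, and other random spaces. Results about these models usually concern one invariant at a time, such as a homology group or the fundamental group. Catanzaro and Zabka~\cite{CZ} proposed treating the higher dimensional constructions of algebraic topology as random objects, and they took chain complexes as a first case. In the model they analyze, the boundary matrices over a finite field are chosen one after another, and the columns of each are independent uniform cycles for the one before.

A column of a boundary matrix is the algebraic trace of the attaching map of a cell. In this paper we choose the attaching map itself at random. The outcome is a random space, which has cup products, cohomology operations, homotopy groups and $k$-invariants. There is no usable classification of the homotopy types that can occur. Nevertheless, when the homotopy groups are finite, the probability of each type can be computed exactly.

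Fix a prime $p$. Spaces and maps are pointed. A \emph{$d$-type} is a connected space with $\pi_i=0$ for $i>d$, and $P_dX$ denotes the $d$-th Postnikov stage of $X$. A \emph{finite $p$-space} is a $d$-type, for some $d$, whose homotopy groups are finite $p$-groups. For such a space $Y$, let $\Aut Y$ be the space of self-homotopy equivalences and let $\cE(Y)=\pi_0\Aut Y$. We put
\[
 \|\Aut Y\|=\prod_{i\ge0}|\pi_i\Aut Y|^{(-1)^i},
 \qquad \beta_i(Y)=\dim H_i(Y;\Fp).
\]
We also write
\[
 \eta_n=\prod_{i=1}^n(1-p^{-i}),\qquad \eta=\prod_{i=1}^\infty(1-p^{-i}),
\]
with the convention that $1/\eta_n=0$ for $n<0$.

\subsection*{Main Results}
Let $n_1,n_2,\dots$ be non-negative integers. Start with a point $X_0$. Form $X_m$ by attaching $n_m$ cells of dimension $m$ to $X_{m-1}$ along independent Haar-random elements of $\pi_{m-1}X_{m-1}$. Everything is completed at $p$, so this group is compact. We call the resulting complex $X$ the \emph{uniform random CW complex}; see Definition~\ref{def:uniform}. Set
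\[
 \chi_m=\sum_{i=1}^m(-1)^{m-i}n_i,\qquad
 s_m(Y)=\sum_{i=1}^m(-1)^{m-i}\bigl(n_i-\beta_i(Y)\bigr).
\]
Our first result holds for all cell numbers and allows a fundamental group.

\begin{bigthm}\label{thm:A}
Let $X$ be a uniform random CW complex, and let $Y$ be a finite $p$-space which is a $d$-type. Then
\[
 \bP[P_dX\simeq Y]=\frac1{\|\Aut Y\|}\;\prod_{i=1}^d|\pi_iY|^{-\chi_{i+1}}\;\prod_{m=1}^{d+1}\frac{\eta_{n_m}}{\eta_{s_m(Y)}}\,.
\]
If $n_1=0$ and $\chi_m\ge0$ for all $m\le d+1$, then these probabilities sum to $1$.
\end{bigthm}

The inequalities $\chi_m\geq0$ say that the cell numbers force no rational homology in degrees $1,\dots,d$. They hold for every non-decreasing sequence. Without the hypotheses of the last sentence, $P_dX$ may have infinite homotopy groups, and we do not describe that part of its law.

The law is not an artifact of Haar measure. Let $n_1=0$, and build an ordinary CW complex $X'$ as follows. At each stage choose any finite generating set of $\pi_mX'_m$, and attach each new cell along a combination of the generators with independent random integer coefficients. We call $X'$ \emph{$\varepsilon$-balanced} if no coefficient lies in one residue class mod $p$ with probability above $1-\varepsilon$; see Definition~\ref{def:balanced}. For example, one may flip a fair coin to decide whether each generator is included.

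\begin{bigthm}\label{thm:B}
Fix $d\geq 1$ and $\varepsilon>0$. Suppose that $n_1=0$ and $\chi_m\ge0$ for all $m\le d+1$. Let $X$ be uniform and $X'$ be $\varepsilon$-balanced, with these cell numbers. Then the total variation distance between the laws of the homotopy types of $X_{d+1}$ and of the $p$-completion of $X'_{d+1}$ tends to $0$ as $\min(n_2,\dots,n_{d+1})\to\infty$.
\end{bigthm}

Next we take the same number of cells in each dimension. An \emph{even $2k$-type} is a finite $p$-space $Y$ which is a $2k$-type and satisfies
\[
 \pi_iY=0\quad\text{and}\quad H_i(Y;\Z)=0\qquad\text{for all odd } i\le 2k+1 .
\]
Let $\BP$ be the Brown--Peterson spectrum, the indecomposable summand of $p$-local complex cobordism. By a \emph{Wilson product} we mean a finite product of spaces $\Omega^\infty\Sigma^{2j}\BP$ with $j\ge1$.

\begin{bigthm}\label{thm:C}
Fix $k\ge1$ and $\varepsilon>0$. Let $n_1=0$ and $n_m=n$ for all $m\ge2$, and let $X$ be uniform or the $p$-completion of an $\varepsilon$-balanced complex. For every even $2k$-type $Y$,
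\[
 \bP[P_{2k}X\simeq Y]\longrightarrow\frac{\eta^k}{|\cE(Y)|}\qquad\text{as }n\to\infty .
\]
These limits sum to $1$; that is,
\begin{equation}\label{eq:mass}
 \sum_{Y\text{ an even $2k$-type}}\frac1{|\cE(Y)|}=\prod_{i=1}^\infty(1-p^{-i})^{-k}.
\end{equation}
Moreover, every even $2k$-type $Y$ has the following properties.
\begin{enumerate}
\item[(i)] There is a Wilson product $W$ and a fibration $P_{2k}W\to P_{2k}W\to Y$.
\item[(ii)] For $1\le j\le k$, we have $|H_{2j}(Y;\Z)|=\prod_{i\mid j}|\pi_{2i}Y|$.
\item[(iii)] If $x\in H^{2a}(Y;\Fp)$ and $y\in H^{2b}(Y;\Fp)$ are nonzero and $a+b\le k$, then $xy\ne0$.
\end{enumerate}
\end{bigthm}

For $k=1$ the even types are the spaces $K(A,2)$. The limit is then the Cohen--Lenstra distribution~\cite{CL}, and Eq.~\eqref{eq:mass} is Hall's formula~\cite{Hall}. By (ii), in any fixed range and with probability tending to $1$, the orders of the homotopy groups of $X$ can be read off from its homology by M\"obius inversion. By (iii), $X$ is far from being a wedge of Moore spaces; see Corollary~\ref{cor:cup}.

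The definition of $X$ makes no reference to cobordism, yet cobordism appears in (i). For spectra it describes the limit completely. Random CW spectra and even $2k$-types of spectra are defined as above, using stable homotopy groups.

\begin{bigthm}\label{thm:D}
Fix $k\ge1$ and $\varepsilon>0$. Let $X$ be a uniform, or $p$-completed $\varepsilon$-balanced, random CW spectrum with $n$ cells in each dimension $m\ge2$. Let $V_n$ be the $p$-completion of a wedge of $n$ copies of $\Sigma^2\BP\vee\Sigma^4\BP\vee\dots\vee\Sigma^{2k}\BP$, and let $C_n$ be the cofiber of a Haar-random element of $[V_n,V_n]$. As $n\to\infty$, the laws of $P_{2k}X$ and $P_{2k}C_n$ converge to the same probability measure. It gives mass $\eta^k/|\cE(Y)|$ to each spectrum $Y$ that is an even $2k$-type.
\end{bigthm}

\subsection*{Related Work}
Random chain complexes have been studied over finite fields by Ginzburg and Pasechnik~\cite{GP} and in~\cite{CZ}, and over the reals by Ababneh and Kahle~\cite{AK}. Remark~\ref{rem:chain} compares our model with that of~\cite{CZ}. Kahle, Lutz, Newman and Parsons~\cite{KLNP} proposed Cohen--Lenstra heuristics for the homology of random simplicial complexes. Dowling and Lundberg~\cite{DL} proved a limit law of a different kind, for the homotopy types arising in cubical percolation.

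The closest earlier results are the lowest dimensional cases of our theorems. Friedman and Washington~\cite{FW} found the law of the cokernel of a Haar-random square matrix over $\Z_p$, and Wood~\cite{Wood} proved that its limit is universal. Their theorems are the case $k=1$ of our limit laws. The case $d=1$ of Theorem~\ref{thm:A} concerns random presentations. These were studied for pro-$p$ groups by Boston and by Boston and Ellenberg~\cite{Bo,BE}, and for profinite groups by Liu and Wood~\cite{LW}. See~\cite{JL} for universality of random groups and~\cite{SW} for $3$-manifold groups. We know of no earlier formula of this kind that involves $k$-invariants.

From these papers we take the idea of counting surjections onto a fixed target. We count highly connected maps instead, weighted by homotopy cardinality~\cite{BD}. Lemma~\ref{lem:moments} follows Wood's argument~\cite{Wood}, and universality for the span of a random matrix over a finite local ring was proved by Lvov~\cite{Lv}. Section~\ref{sec:C} rests on Wilson's theorem~\cite{Wi1}. The cell-by-cell comparison made there is in the spirit of~\cite{Pr,Wi2}.

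\subsection*{Outline}
Section~\ref{sec:prelim} collects the homotopy theory and counting lemmas that we need. Section~\ref{sec:A} defines the model and proves Theorem~\ref{thm:A}. Sections~\ref{sec:B}, \ref{sec:C} and~\ref{sec:D} prove the other three theorems in turn.

\section{Preliminaries}\label{sec:prelim}

To allow fundamental groups, we use $p$-profinite spaces. These are pro-objects in the $\infty$-category of spaces with finitely many components, each a finite $p$-space. We use the following standard facts; see~\cite[\S\S3--6]{AM} and~\cite[\S3]{Lu}.
\begin{itemize}
\item The homotopy groups of a $p$-profinite space are pro-$p$ groups. Fibers, long exact sequences and Postnikov stages behave as usual, and a map of connected objects that is bijective on homotopy groups is an equivalence. Mod $p$ cohomology is the colimit over the pro-system.
\item Homotopy colimits exist. Completion $K\mapsto\hat K$ preserves them, and $\Map(\hat K,Y)\simeq\Map(K,Y)$ for every finite $p$-space $Y$. Also $\pi_iX=[\hat S^i,X]$.
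\item If $K$ is simply connected and of finite type, then $\pi_i\hat K=\pi_iK\otimes\Z_p$.
\end{itemize}
Thus, given $\alpha=(\alpha_1,\dots,\alpha_n)\in(\pi_{m-1}K)^n$, we can attach $m$-cells to $K$ along the $\alpha_i$. We write $K_\alpha$ for the result. A map is \emph{$m$-connected} if it is bijective on $\pi_i$ for $i<m$ and onto on $\pi_m$.

\begin{lemma}\label{lem:hurewicz}
Let $f\colon K\to Y$ be a map from a connected $p$-profinite space to a finite $p$-space. Then $f$ is $m$-connected if and only if $H_i(Y,K;\Fp)=0$ for all $i\le m$. If $m\ge2$ and $f$ is $(m-1)$-connected, then the Hurewicz map $\pi_m(Y,K)\to H_m(Y,K;\Fp)$ is onto.
\end{lemma}

\begin{proof}
The case $m=1$ is Burnside's basis theorem. Let $m\geq2$ and let $f$ be $(m-1)$-connected. Its fiber is $(m-2)$-connected, so the relative Serre spectral sequence gives $H^i(Y,K;\Fp)=0$ for $i<m$ and
\[
 H^m(Y,K;\Fp)=\Hom_{\mathrm{cts}}(\pi_m(Y,K),\Fp)^{\pi_1Y}.
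\]
Hence the dual of the Hurewicz map is injective. A nontrivial pro-$p$ group maps onto $\Fp$, and a finite $p$-group acting on a nonzero $\Fp$-vector space fixes a nonzero vector. So the displayed group vanishes if and only if $\pi_m(Y,K)$ does. The first claim follows by induction.
\end{proof}

\begin{lemma}\label{lem:span}
The probability that $n$ independent uniform vectors span $\Fp^r$ is $\eta_n/\eta_{n-r}$.
\end{lemma}

\begin{proof}
This is the probability that the rows of a uniform $r\times n$ matrix are independent, which is $\prod_{j=0}^{r-1}(1-p^{j-n})$.
\end{proof}

\begin{definition}
A space $Z$ is {\bf $\pi$-finite} if it has finitely many components, and the homotopy groups of each are finite and almost all zero. Its {\bf homotopy cardinality} is
\[
 \|Z\|=\sum_{z\in\pi_0Z}\ \prod_{i\ge1}|\pi_i(Z,z)|^{(-1)^i}.
\]
\end{definition}

If $K$ has finitely many cells in each dimension and $Y$ is a finite $p$-space, then $\Map(K,Y)$ is $\pi$-finite. The components of $\Aut Y$ are all equivalent, so the notation agrees with that of the introduction.

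\begin{lemma}\label{lem:fubini}
Let $E\to B$ be a map of $\pi$-finite spaces. Write $B_b$ for the component of $b$ and $E_b$ for the homotopy fiber over $b$. Then $\|E\|=\sum_{b\in\pi_0B}\|B_b\|\,\|E_b\|$.
\end{lemma}

\begin{proof}
We may assume that $E$ and $B$ are connected. Then the components of $E_b$ are all equivalent, and we take the alternating product of the orders in the long exact homotopy sequence.
\end{proof}

\begin{lemma}\label{lem:tuples}
Let $K$ be a $p$-profinite space and $m\ge2$. If $\alpha,\alpha'\in(\pi_mK)^n$ generate the same $\Z_p$-submodule, then $K_\alpha\simeq K_{\alpha'}$. The same holds for simply connected $p$-local spaces, $p$-local cells and $\Z_{(p)}$-submodules.
\end{lemma}

\begin{proof}
Let $R$ be $\Z_p$ or $\Z_{(p)}$, and let $N$ be the submodule. Since $R$ is local, any surjection $R^n\to N$ is the direct sum of a projective cover and a zero map on a free module. So $\alpha$ and $\alpha'$ differ by an element of $GL_n(R)$. This element is realized by a self-equivalence of the completed or localized wedge of $n$ copies of $S^m$.
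\end{proof}

\section{The Homotopy Type of a Random CW Complex}\label{sec:A}

\begin{definition}\label{def:uniform}
The {\bf uniform random CW complex} with cell numbers $n_1,n_2,\dots$ is the sequence of $p$-profinite spaces in which $X_0$ is a point and $X_m=(X_{m-1})_\alpha$, where, given $X_{m-1}$, the tuple $\alpha$ is Haar distributed in $(\pi_{m-1}X_{m-1})^{n_m}$. We write $X$ for the colimit, so that $P_dX=P_dX_{d+1}$.
\end{definition}

\begin{remark}
Expectations in this model are iterated Haar integrals, with the top cells integrated first. In the formula of Theorem~\ref{thm:A}, each successive integrand is locally constant by Theorem~\ref{thm:step}. In the setting of the other theorems, $X_m$ almost surely lies in a countable set of homotopy types by Proposition~\ref{prop:tight}. So no question of measurability arises.
\end{remark}

Fix a finite $p$-space $Y$. Let $c_m(K)$ be the homotopy cardinality of the union of those components of $\Map(K,Y)$ that consist of $m$-connected maps. On average, attaching a layer of random cells changes this count by a factor that depends on $K$ only through its cell numbers.

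\begin{theorem}\label{thm:step}
Let $m\ge1$, and let $K$ be built from a point by attaching $n_i$ cells of dimension $i$ for $i=1,\dots,m-1$. Then $c_m(K_\alpha)$ is a locally constant function of $\alpha\in(\pi_{m-1}K)^{n_m}$, and its Haar average is
\[
 \bE\,c_m(K_\alpha)=c_{m-1}(K)\cdot\frac{\eta_{n_m}}{\eta_{s_m(Y)}}\prod_{i\ge m-1}|\pi_iY|^{(-1)^{i-m}n_m}.
\]
\end{theorem}

\begin{proof}
Write $n=n_m$ and $s_i=s_i(Y)$. In this proof homology is reduced and has coefficients in $\Fp$.

Let $f\colon K\to Y$ be given, together with an extension to $K_\alpha$. The exact sequence of the triple shows that $H_i(Y,K_\alpha)=H_i(Y,K)$ for $i<m$. It also shows that $H_m(Y,K_\alpha)$ is the quotient of $H_m(Y,K)$ by the classes of the $n$ new cells. By Lemma~\ref{lem:hurewicz}, the extension is $m$-connected if and only if $f$ is $(m-1)$-connected and these classes span $H_m(Y,K)$. Lemma~\ref{lem:fubini} now gives
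\begin{equation}\label{eq:fibers}
 c_m(K_\alpha)=\sum_f\|\Map(K,Y)_f\|\cdot\|E(f,\alpha)\|.
\end{equation}
Here $f$ runs over the finitely many homotopy classes of $(m-1)$-connected maps, and $E(f,\alpha)$ is the space of $m$-connected extensions of $f$. Fix one such $f$.

We first find the dimension of $H_m(Y,K)$. The map $f$ is bijective on $H_i$ for $i<m-1$. Computing the Euler characteristic of $K$ from its cells therefore gives $\dim H_{m-1}K-\dim H_{m-1}Y=s_{m-1}$. From the exact sequence
\[
 0\to H_mY\to H_m(Y,K)\to H_{m-1}K\to H_{m-1}Y\to0
\]
we obtain
\begin{equation}\label{eq:dim}
 \dim H_m(Y,K)=\beta_m(Y)+s_{m-1}=n-s_m .
\end{equation}

Next let $\Pi=\pi_m(Y,K)$. When $m=1$, the space $K$ is a point and $\Pi=\pi_1Y$. In all cases the Hurewicz map $h\colon\Pi\to H_m(Y,K)$ is a continuous surjective homomorphism, and there is an exact sequence of compact groups
\[
 \pi_mY\to\Pi\xrightarrow{\ \partial\ }\pi_{m-1}K\to\pi_{m-1}Y\to1 .
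\]
An extension of $f$ is a choice of null-homotopy of each $f\alpha_i$. Extensions exist exactly when every $\alpha_i$ lies in $\partial\Pi$, and this has probability $|\pi_{m-1}Y|^{-n}$. In that case the space of all extensions is equivalent to $(\Omega^mY)^n$. Its components are all equivalent, and its homotopy cardinality is $\prod_{i\ge m}|\pi_iY|^{(-1)^{i-m}n}$.

It remains to find the expected proportion of these components that are $m$-connected. A null-homotopy of $f\alpha_i$ determines an element $\gamma_i\in\partial^{-1}(\alpha_i)$, and the class of the $i$-th cell is $h(\gamma_i)$. The group $\pi_mY$ acts simply transitively on the classes of null-homotopies, and it acts compatibly and transitively on $\partial^{-1}(\alpha_i)$. So a uniformly chosen component gives independent uniform lifts $\gamma_i$ of the $\alpha_i$.

Conditioned on lying in $\partial\Pi$, the $\alpha_i$ are independent and Haar distributed in $\partial\Pi$. Hence the $\gamma_i$ are independent and Haar distributed in $\Pi$, and the $h(\gamma_i)$ are independent and uniform. By Lemma~\ref{lem:span} and Eq.~\eqref{eq:dim}, they span with probability $\eta_n/\eta_{s_m}$. Multiplying the three factors gives $\bE\|E(f,\alpha)\|$, and Eq.~\eqref{eq:fibers} gives the stated average.

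Finally, $\|E(f,\alpha)\|$ depends only on the cosets of the $\alpha_i$ modulo $\partial(\ker h)$. This subgroup is closed and of finite index, so it is open.
\end{proof}

To see that no mass is lost in the simply connected case, we need the structure of the group from which the attaching maps are drawn.

\begin{lemma}\label{lem:top}
Let $m\geq 2$, and let $K$ be an ordinary CW complex with one vertex and with $n_2,\dots,n_m$ cells in dimensions $2,\dots,m$. Suppose that $Z=P_{m-1}\hat K$ is a finite $p$-space. Then
\[
 \pi_m\hat K\cong T\oplus\Z_p^{\chi_m},
\]
where $T$ is the finite $p$-group $H_{m+1}(Z;\Z)$.
\end{lemma}

\begin{proof}
The map $K\to Z$ is $m$-connected after localizing at $p$, and $\pi_mZ=\pi_{m+1}Z=0$. The relative Hurewicz theorem identifies $\pi_mK\otimes\Z_p$ with $H_{m+1}(Z,K;\Z_p)$. So there is an exact sequence
\[
 0\to H_{m+1}(Z;\Z)\to\pi_m\hat K\to H_m(K;\Z_p)\to H_m(Z;\Z).
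\]
The reduced homology groups of $Z$ are finite $p$-groups. Hence $K$ has no reduced rational homology below degree $m$, and $H_m(K;\Z_p)$ is free of rank $\chi_m$. The image of $\pi_m\hat K$ in it has finite index, so it is free of the same rank.
\end{proof}

\begin{proposition}\label{prop:tight}
Suppose that $n_1=0$ and $\chi_m\ge0$ for $m\le d+1$. Almost surely, $P_dX$ is a finite $p$-space and $X_{d+1}$ is equivalent to the completion of an ordinary complex with the same cell numbers. For each $\delta>0$ there is a finite set of finite $p$-spaces, depending only on $p$, $d$ and $\delta$, which contains $P_dX$ with probability at least $1-\delta$.
\end{proposition}

\begin{proof}
We use induction on $d$. For $d=1$, the complex $X_2$ is a completed wedge of $2$-spheres. For the inductive step, condition on $X_d\simeq\hat K$ with $P_{d-1}X$ finite. By Lemma~\ref{lem:top}, $\pi_dX$ is the quotient of $T\oplus\Z_p^{\chi_d}$ by the span $N$ of $n_{d+1}$ Haar-random elements. Thus
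\[
 |\pi_dX|\le|T|\,|Q_d|,
\]
where $Q_d$ is the cokernel of a Haar-random $\chi_d\times n_{d+1}$ matrix over $\Z_p$.

Since $n_{d+1}=\chi_d+\chi_{d+1}\ge\chi_d$, the group $Q_d$ is a quotient of the cokernel of a square Haar-random matrix. Such cokernels are almost surely finite, and their laws converge to a probability measure as the size grows~\cite{FW}. So $|Q_d|$ is tight, uniformly in the cell numbers. The group $T$ is determined by $P_{d-1}X$, so $|T|$ is uniformly tight by induction. A finite $(d-1)$-type and a finite group $\pi_d$ admit only finitely many $k$-invariants. This proves the claims about $P_dX$.

Almost surely $N$ is open. We may then replace the attaching maps by elements of $\pi_dK$ that are congruent to them modulo $pN$. These still generate $N$, so Lemma~\ref{lem:tuples} proves the claim about $X_{d+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
We have $c_0(X_0)=1$. Apply Theorem~\ref{thm:step} for $m=1,\dots,d+1$. The total exponent of $|\pi_iY|$ is $\sum_{m\le i+1}(-1)^{i-m}n_m=-\chi_{i+1}$, so
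\[
 \bE\,c_{d+1}(X_{d+1})=\prod_{i=1}^d|\pi_iY|^{-\chi_{i+1}}\prod_{m=1}^{d+1}\frac{\eta_{n_m}}{\eta_{s_m(Y)}} .
\]
Since $Y$ is a $d$-type, $\Map(X_{d+1},Y)\simeq\Map(P_dX,Y)$. The $(d+1)$-connected maps correspond to the equivalences $P_dX\to Y$. Hence $c_{d+1}(X_{d+1})$ equals $\|\Aut Y\|$ if $P_dX\simeq Y$, and it equals $0$ otherwise. This proves the formula. The last assertion follows from Proposition~\ref{prop:tight}.
\end{proof}

\begin{remark}\label{rem:chain}
For chain complexes over $\Fp$ in place of spaces, attaching a random cell means adding a generator whose boundary is a uniform cycle. This is the model of~\cite{CZ}, indexed from degree $1$. The proof of Theorem~\ref{thm:step} applies with homology in place of homotopy. It expresses the joint law of the Betti numbers as the single product in Theorem~\ref{thm:A}, with $|\pi_iY|=p^{\beta_i}$ and
\[
 \|\Aut Y\|=\prod_i|GL_{\beta_i}(\Fp)|\prod_{i<j}p^{(-1)^{j-i}\beta_i\beta_j}.
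\]
Over $\Z_p$, and under the hypotheses of Proposition~\ref{prop:tight}, the homology groups of the random chain complex are distributed as the independent cokernels $Q_m$. For the space $X$, the group $Q_m$ is the image of the Hurewicz map in degree $m$. So the chain model describes exactly the spherical part of the homology of $X$.
\end{remark}

\section{Proof of Theorem B}\label{sec:B}

\begin{definition}\label{def:balanced}
A random integer $\xi$ is {\bf $\varepsilon$-balanced} if $\bP[\xi\equiv a\bmod p]\le1-\varepsilon$ for all $a$. An {\bf $\varepsilon$-balanced random CW complex} is built as follows. Let $X'_2$ be a wedge of $n_2$ two-spheres. Given the construction up to $X'_m$, choose finitely many generators $g_j$ of $\pi_mX'_m$. Attach $n_{m+1}$ cells along the elements $\alpha_i=\sum_j\xi_{ij}g_j$, where the $\xi_{ij}$ are conditionally independent and $\varepsilon$-balanced. The generators and the laws of the $\xi_{ij}$ may depend on the earlier stages.
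\end{definition}

By Lemma~\ref{lem:tuples}, only the submodule spanned by the attaching maps matters. So fix a finite abelian $p$-group $T$ of rank $t$, and let $M=T\oplus\Z_p^r$ with $r\le n$. Let the elements $g_j$ generate the $\Z_p$-module $M$. Let $N$ be the span of $\alpha_i=\sum_j\xi_{ij}g_j$ for $i=1,\dots,n$, where the $\xi_{ij}$ are independent and $\varepsilon$-balanced. Let $N^\circ$ be the span of $n$ independent Haar-random elements of $M$. The limits below are uniform in $r$, the generators, and the laws of the $\xi_{ij}$. We may assume that $\varepsilon\le1/2$.

\begin{lemma}\label{lem:moments}
For each fixed power $D$ of $p$,
\[
 \sum_{[M:L]=D}\bigl|\bP[N\subseteq L]-D^{-n}\bigr|\to0\qquad\text{as }n\to\infty .
\]
\end{lemma}

\begin{proof}
It suffices to fix an abelian group $A$ of order $D$ and to bound the sum of $|\bP[u(N)=0]-D^{-n}|$ over all surjections $u\colon M\to A$. After reordering, $g_1,\dots,g_{r+t}$ generate $M$, by Nakayama's lemma. Let $\delta>0$ be small in terms of $\varepsilon$ and $D$. For each $u$, choose a subgroup $H\le A$ of least order such that
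\[
 \#\{j\le r+t: u(g_j)\notin H\}\le\delta n\log_p[A:H].
\]
The subgroup $A$ satisfies this inequality, so $H$ exists. By minimality, for every subgroup $H'$ of index $p$ in $H$, more than $\delta n$ of the $u(g_j)$ lie in $H\setminus H'$.

Write $u(\alpha_i)=S+S'$, where $S$ collects the terms with $u(g_j)\in H$. There is a constant $\rho<1$, depending only on $\varepsilon$ and $D$, such that $|\bE\,\zeta^{\xi_{ij}}|\le\rho$ for every $D$-th root of unity $\zeta\ne1$. A nontrivial character of $H$ is nontrivial on more than $\delta n$ of the $u(g_j)$. Fourier inversion therefore gives
\[
 \bigl|\bP[S=a]-|H|^{-1}\bigr|\le\rho^{\delta n}\qquad\text{for all }a\in H .
\]
If $H=A$, it follows that $\bP[u(N)=0]=D^{-n}(1+O(n\rho^{\delta n}))$. There are at most $D^{n+t}$ maps $u$, so these terms contribute $o(1)$.

Suppose that $H\ne A$. Since $u$ is onto, $S'$ has at least one term. Given the other terms, the condition $S'\in H$ allows at most one residue mod $p$ for its coefficient. Hence
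\[
 \bP[u(\alpha_i)=0]\le(1-\varepsilon)\bigl(|H|^{-1}+\rho^{\delta n}\bigr).
\]
So both $\bP[u(N)=0]$ and $D^{-n}$ are $O((1-\varepsilon)^n|H|^{-n})$. For small $\delta$ and large $n$, the number of maps $u$ with a given $H$ is at most
\[
 |H|^{n+t}\sum_{l\le\delta n\log_pD}\binom{n+t}{l}D^l\le|H|^{n+t}e^{\varepsilon n/2}.
\]
These terms contribute $O(e^{-\varepsilon n/2})$.
\end{proof}

\begin{proposition}\label{prop:tv}
The total variation distance between the laws of $N$ and $N^\circ$ tends to $0$ as $n\to\infty$.
\end{proposition}

\begin{proof}
As in the proof of Proposition~\ref{prop:tight}, the index $[M:N^\circ]$ is uniformly tight. So it suffices to show, for each fixed $D$, that
\begin{equation}\label{eq:tv}
 \sum_{[M:L]=D}\bigl|\bP[N=L]-\bP[N^\circ=L]\bigr|\to0 .
\end{equation}
For $L$ of index $D$, set
\[
 \sigma_j(L)=p^{\binom j2}\,\#\{L' : N+pL\subseteq L'\subseteq L,\ [L:L']=p^j\},
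\]
and define $\sigma_j^\circ(L)$ in the same way from $N^\circ$. If $N\not\subseteq L$, then every $\sigma_j(L)$ vanishes. Otherwise $\sigma_j(L)=p^{\binom j2}\pbin cj$ with $c=\dim L/(N+pL)$, and $c=0$ exactly when $N=L$. For $c,J\ge1$, the recursion $\pbin cj=p^j\pbin{c-1}j+\pbin{c-1}{j-1}$ gives
\[
 \sum_{j<J}(-1)^jp^{\binom j2}\pbin cj=(-1)^{J-1}p^{\binom J2}\pbin{c-1}{J-1}.
\]
In all cases, therefore,
\[
 \Bigl|\mathbf 1_{N=L}-\sum_{j<J}(-1)^j\sigma_j(L)\Bigr|\le\sigma_J(L),
\]
and likewise for $N^\circ$. So the sum in Eq.~\eqref{eq:tv} is at most
\[
 \sum_{j\le J}\sum_L\bigl|\bE\sigma_j(L)-\bE\sigma^\circ_j(L)\bigr|+2\sum_L\bE\sigma_J^\circ(L).
\]

A submodule $L'$ of index $Dp^j$ lies in a bounded number of submodules $L$, and $\bP[N^\circ\subseteq L']=(Dp^j)^{-n}$. For fixed $J$, the first term thus tends to $0$ by Lemma~\ref{lem:moments}.

For the second term, there are $O(D^n)$ submodules $L$, and each is generated by $n+t$ elements. So each has at most $\pbin{n+t}J\le\eta^{-1}p^{J(n+t-J)}$ submodules of index $p^J$ containing $pL$. The second term is therefore $O(p^{\binom J2+Jt-J^2})$, with a constant independent of $n$ and $J$. Let $n\to\infty$ and then $J\to\infty$.
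\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
We show by induction on $m\le d+1$ that the models can be coupled so that $X_m\simeq\hat X'_m$ with probability tending to $1$. For $m=2$ they agree.

Assume the claim for some $m\le d$, and let $\delta>0$. By Proposition~\ref{prop:tight}, outside an event of probability $\delta+o(1)$ we have $X_m\simeq\hat X'_m$, and $P_{m-1}X_m$ lies in a fixed finite set of finite $p$-spaces. By Lemma~\ref{lem:top}, we then have $\pi_mX_m\cong T\oplus\Z_p^{\chi_m}$ with $T$ in a fixed finite set. Also $\chi_m\le n_{m+1}$, and the chosen generators of $\pi_mX'_m$ generate this $\Z_p$-module.

Conditionally on the earlier stages, Proposition~\ref{prop:tv} couples the two tuples of attaching maps so that they span the same submodule with probability $1-o(1)$. In that case $X_{m+1}\simeq\hat X'_{m+1}$ by Lemma~\ref{lem:tuples}. Since $\delta$ was arbitrary, the induction is complete.
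\end{proof}

\section{Proof of Theorem C}\label{sec:C}

We first study even types, and then pass to the limit in Theorem~\ref{thm:A}. Until that last step, spaces are $p$-local and homology has coefficients in $\Z_{(p)}$.

The homotopy groups and homology groups of $\BP$ are finitely generated and free in each degree, and vanish in odd degrees. We have $\pi_0\BP=\Z_{(p)}$, and $H^*(\BP;\Fp)$ is a cyclic module over the Steenrod algebra~\cite{BP}. Wilson's theorem~\cite{Wi1} states that, for $j\geq1$, the homology of $\Omega^\infty\Sigma^{2j}\BP$ is free and its cohomology is a polynomial algebra on generators of even degree. The same is then true of every Wilson product.

\begin{lemma}\label{lem:cover}
Let $Z$ be simply connected and of finite type over $\Z_{(p)}$, with no odd homotopy groups. Then some map from a Wilson product to $Z$ is onto on $\pi_i$ for all $i\le2k$.
\end{lemma}

\begin{proof}
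Generators of these groups define a map to $Z$ from a finite wedge $S$ of even spheres. Let $W$ have one factor $\Omega^\infty\Sigma^{2j}\BP$ for each sphere $S^{2j}$, and map $S$ to $W$ by the bottom cells. Then $H_*(W,S)$ is free and even. The obstructions to extending over $W$ lie in the groups $H^{i+1}(W,S;\pi_iZ)$, which all vanish.
\end{proof}

Fix an even $2k$-type $Y$, a Wilson product $W$, and any map $g\colon W\to Y$ that is onto on homotopy groups. Let $\iota\colon F\to W$ be the fiber of $g$. Then $\pi_iF$ is a subgroup of finite index in $\pi_iW$. So $F$ is simply connected, its homotopy groups are free and even, and $\iota$ is a rational equivalence.

\begin{proposition}\label{prop:fiber}
The group $H_iF$ is free for $i\le2k$ and zero for odd $i\le2k+1$. There is a map $\theta\colon W\to F$ that is bijective on $H_i$ and $\pi_i$ for all $i\le2k$.
\end{proposition}

\begin{proof}
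Let $1\le j\le k$. Assume that $H_iF$ is free for $i<2j$ and zero for odd $i<2j$, as is true for $j=1$. In the Serre spectral sequence of $g$ we have $E^2_{a,b}=H_aY\otimes H_bF$ for $b<2j$. These groups vanish when $a+b=2j+1$, because $Y$ is even. So no differential hits $E_{0,2j}$. Hence $H_{2j}F$ injects into $H_{2j}W$ and is free.

The group $H_{2j+1}F$ is torsion, since $\iota$ is a rational equivalence. Apply Lemma~\ref{lem:cover} to $F$ to get a map $W'\to F$, and let $F'$ be its fiber. For $i\le2k$, the group $\pi_iF'$ is free, and it vanishes if $i$ is odd. The obstructions to a section of $W'\to F$ over the $(2j+1)$-skeleton lie in
\[
 H^{i+1}(F;\pi_iF')\cong\Hom(H_{i+1}F,\pi_iF')\oplus\Ext(H_iF,\pi_iF')
\]
for even $i\le2j$. Both summands vanish, since $H_{i+1}F$ is torsion and $H_iF$ is free. So the inclusion of the skeleton factors through $W'$. This inclusion is onto on $H_{2j+1}$, while $H_{2j+1}W'=0$. Hence $H_{2j+1}F=0$, and the first claim follows by induction.

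Give $F$ and $W$ minimal $p$-local cell structures, as in~\cite[\S4.C]{Hat}. Through dimension $2k+1$ both have only even cells. They have the same number in each dimension, because $\iota$ is a rational equivalence. In particular their $2$-skeleta are equivalent.

Suppose that their $2j$-skeleta are equivalent, where $j<k$. Since $\pi_{2j+1}F=\pi_{2j+1}W=0$, in both spaces the attaching maps of the $(2j+2)$-cells generate $\pi_{2j+1}$ of this skeleton. By Lemma~\ref{lem:tuples}, the $(2j+2)$-skeleta are equivalent. We thus obtain an equivalence of $2k$-skeleta. It extends to a map $\theta\colon W\to F$, because $W$ has only even cells and $F$ has no odd homotopy. This map is bijective on $H_i$ for $i\le2k+1$, and so on $\pi_i$ for $i\le2k$.
\end{proof}

\begin{corollary}\label{cor:collapse}
Let $j\le k$. Then $H_{2j}W$ has a filtration with quotients $H_{2a}Y\otimes H_{2j-2a}F$ for $0\le a\le j$, whose first term is $\iota_*H_{2j}F$. For every finite abelian $p$-group $A$, the map $g^*\colon H^{2j}(Y;A)\to H^{2j}(W;A)$ is injective.
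\end{corollary}

\begin{proof}
By Proposition~\ref{prop:fiber}, the Serre spectral sequence vanishes in odd total degrees up to $2k+1$. So it collapses in total degrees up to $2k$. This gives the filtration and shows that $H_{2j}W\to H_{2j}Y$ is onto. Finally, $H^{2j}(Y;A)=\Hom(H_{2j}Y,A)$ because $H_{2j-1}Y=0$.
\end{proof}

The next result removes the higher homotopy groups of $\Aut Y$ from the limit law.

\begin{proposition}\label{prop:aut}
For an even $2k$-type $Y$, we have $\|\Aut Y\|=|\cE(Y)|$.
\end{proposition}

\begin{proof}
Let $\cM_j$ be the component of the canonical map in $\Map(Y,P_{2j}Y)$. Then $\cM_0$ is contractible and $\cM_k$ is the identity component of $\Aut Y$. It suffices to show that $\|\cM_j\|=\|\cM_{j-1}\|$ for $1\le j\le k$.

Put $A=\pi_{2j}Y$. The fibration $P_{2j}Y\to P_{2j-2}Y\to K(A,2j+1)$ gives an exact sequence
\begin{multline*}
 \cdots\to\tilde H^{2j-i}(Y;A)\to\pi_i\cM_j\to\pi_i\cM_{j-1}\to\cdots\\
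 \cdots\to\pi_1\cM_j\to\pi_1\cM_{j-1}\xrightarrow{\ \kappa\ }H^{2j}(Y;A).
\end{multline*}
There are corresponding sequences with source $W$. Since $W$ has no odd cohomology, they show by induction that every component of $\Map(W,P_{2j-2}Y)$ is simply connected. By naturality $g^*\kappa=0$, and so $\kappa=0$ by Corollary~\ref{cor:collapse}. Taking the alternating product of orders gives
\[
 \frac{\|\cM_j\|}{\|\cM_{j-1}\|}=\prod_{i\ge1}|\tilde H^{2j-i}(Y;A)|^{(-1)^i}=\prod_{l=1}^{j-1}\frac{|\Hom(H_{2l}Y,A)|}{|\Ext(H_{2l}Y,A)|}.
\]
Each factor is $1$, because the groups involved are finite.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:C}]
By Theorem~\ref{thm:B}, we may take $X$ to be uniform. Here $\chi_m=n$ for even $m\geq2$ and $\chi_m=0$ for odd $m$. Let $Y$ be any simply connected finite $p$-space which is a $2k$-type, and put $t_m=\dim\tilde H_m(Y;\Z)\otimes\Fp$. For $m\geq1$ we have $\beta_m(Y)=t_m+t_{m-1}$, so $s_m(Y)=\chi_m-t_m$. Theorem~\ref{thm:A} becomes
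\[
 \bP[P_{2k}X\simeq Y]=\frac1{\|\Aut Y\|}\prod_{j=1}^k\left(|\pi_{2j-1}Y|^{-n}\,\frac{\eta_n}{\eta_{n-t_{2j}}}\,\frac{\eta_n}{\eta_{-t_{2j+1}}}\right).
\]
This tends to $\eta^k/\|\Aut Y\|$ if $Y$ is even, and to $0$ otherwise. Proposition~\ref{prop:aut} puts the limit in the stated form. The limits sum to $1$ by the tightness in Proposition~\ref{prop:tight}.

Now let $Y$ be even, and choose $g\colon W\to Y$ by Lemma~\ref{lem:cover}. The fiber of $P_{2k}W\to Y$ is $P_{2k}F$, which $\theta$ identifies with $P_{2k}W$. This proves (i). Part (iii) follows from Corollary~\ref{cor:collapse}, because $H^*(W;\Fp)$ is a polynomial algebra.

For (ii), let $\phi=\iota\theta\colon W\to W$. Let $w_j$ be the rank of $H_{2j}W$, so that $w_j=0$ for $j<0$. For $j\le k$, let $p^{e_j}$ be the order of the cokernel of $\phi$ on $H_{2j}W$. Corollary~\ref{cor:collapse} gives
\begin{equation}\label{eq:det1}
 e_j=\sum_{a\ge1}w_{j-a}\log_p|H_{2a}Y| .
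\end{equation}

The number $e_j$ is also the $p$-adic valuation of the determinant of $\phi$ on $H^{2j}(W;\mathbb Q)$. Filter this polynomial algebra by powers of its augmentation ideal. The associated graded algebra is the symmetric algebra on the dual of $\pi_*W\otimes\mathbb Q$. So the determinant is a product of eigenvalues of $\phi$ on the homotopy groups. Each eigenvalue occurs as often as the corresponding variable occurs among all monomials of degree $2j$. For a variable of degree $2i$, exactly $w_{j-li}$ of these monomials are divisible by its $l$-th power, so it occurs $\sum_{l\ge1}w_{j-li}$ times. For $i\le k$, the cokernel of $\phi$ on $\pi_{2i}W$ is $\pi_{2i}Y$. Therefore
\begin{equation}\label{eq:det2}
 e_j=\sum_{i,l\ge1}w_{j-li}\log_p|\pi_{2i}Y|=\sum_{a\ge1}w_{j-a}\sum_{i\mid a}\log_p|\pi_{2i}Y| .
\end{equation}
Since $w_0=1$, Eqs.~\eqref{eq:det1} and~\eqref{eq:det2} give (ii) by induction on $j$.
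\end{proof}

\begin{corollary}\label{cor:cup}
For $X$ as in Theorem~\ref{thm:C}, the mod $p$ cup length of $X$ tends to infinity in probability as $n\to\infty$.
\end{corollary}

\begin{proof}
Fix $a$ and $l$. With probability tending to $1-\eta^a$, the stage $P_{2a}X$ is even and not contractible. It then has a nonzero class $x$ of positive even degree at most $2a$. With probability tending to $1$, the stage $P_{2al}X$ is also even, and then $x^l\ne0$ by (iii). Now let $a\to\infty$.
\end{proof}

\section{Proof of Theorem D}\label{sec:D}

We first note that the preceding arguments apply to spectra. The proofs in Sections~\ref{sec:A} and~\ref{sec:B} use only mapping spaces, exact sequences, Postnikov towers and the Hurewicz theorem, and they are unchanged. In Section~\ref{sec:C}, replace Wilson products by finite wedges of the spectra $\Sigma^{2j}\BP$, and replace the Serre spectral sequence by the exact sequence
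\[
 H_{2j+1}Y\to H_{2j}F\to H_{2j}W\to H_{2j}Y\to H_{2j-1}F .
\]
This sequence supplies the injectivity used in Proposition~\ref{prop:fiber}, and then the injectivity of $g^*$ in Corollary~\ref{cor:collapse}. So Propositions~\ref{prop:fiber} and~\ref{prop:aut} hold for spectra. As in the first paragraph of the proof of Theorem~\ref{thm:C}, we get $\bP[P_{2k}X\simeq Y]\to\eta^k/|\cE(Y)|$ for every even $Y$, and these limits sum to $1$.

\begin{proof}[Proof of Theorem~\ref{thm:D}]
It remains to prove the same limit for $P_{2k}C_n$ and each even $2k$-type $Y$. Write $V=V_n$. Let $\phi$ be Haar distributed in the profinite group $[V,V]$, and let $C$ be its cofiber.

Since $V$ has only even cells, $[\Sigma V,Y]=0$. So the classes $\bar g\in[C,Y]$ correspond bijectively to the classes $g\in[V,Y]$ with $g\phi=0$. Call $g$ \emph{good} if $g\phi=0$ and $\bar g$ induces an equivalence $P_{2k}C\simeq Y$. Then
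\begin{equation}\label{eq:good}
 |\cE(Y)|\cdot\bP[P_{2k}C\simeq Y]=\sum_{g\in[V,Y]}\bP[g\text{ is good}] .
\end{equation}

The map $V\to C$ is onto on even homotopy groups, so a good $g$ is onto on homotopy groups. Restriction to the bottom cells is a homomorphism from the finite group $[V,Y]$ to $\prod_{j=1}^k(\pi_{2j}Y)^n$. It is surjective, by the obstruction argument of Lemma~\ref{lem:cover}. Hence the proportion of classes $g$ that are onto on homotopy groups tends to $1$. Fix such a $g$, and let $\iota\colon F\to V$ be its fiber.

Both $F$ and $Y$ have only even homotopy, so there is an exact sequence of profinite groups
\[
 0\to[V,F]\to[V,V]\to[V,Y]\to0 .
\]
Thus $g\phi=0$ with probability $1/|[V,Y]|$. Conditioned on this event, $\phi=\iota\psi$ with $\psi$ Haar distributed in $[V,F]$. By the octahedral axiom, the fiber of $\bar g$ is the cofiber of $\psi$. So $g$ is good exactly when $\psi$ is $2k$-connected.

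Completing the map of Proposition~\ref{prop:fiber} gives a map $\theta\colon V\to F$ that is bijective on mod $p$ cohomology through degree $2k$. Hence $\psi$ is $2k$-connected if and only if the endomorphism $\psi^*(\theta^*)^{-1}$ of the finite Steenrod module $H^*(V;\Fp)/H^{>2k}(V;\Fp)$ is bijective. This holds if and only if it is onto on the indecomposables of the module.

Since $H^*(\BP;\Fp)$ is cyclic, the indecomposables are $\Fp^n$ in each of the degrees $2,4,\dots,2k$. We obtain a continuous homomorphism
\[
 [V,F]\longrightarrow M_n(\Fp)^k .
\]
It is onto, as one sees by composing $\theta$ with the self-maps of $V$ given by an integer matrix on the copies of each $\Sigma^{2j}\BP$. So $\psi$ determines $k$ independent uniform matrices, and by Lemma~\ref{lem:span} they are all invertible with probability $\eta_n^k$.

Therefore $\bP[g\text{ is good}]=\eta_n^k/|[V,Y]|$ for every $g$ that is onto on homotopy groups. The right side of Eq.~\eqref{eq:good} tends to $\eta^k$, as required.
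\end{proof}

\end{document}
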